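# A Short Proof That Temporal Proportionality Is Hard to Verify

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal voting, one candidate is chosen in each of several rounds, and approval ballots may change between rounds. Elkind, Obraztsova, Peters, and Teh (2025) proved that checking an outcome for justified representation (JR), proportional JR (PJR), extended JR (EJR), or any of their weak versions is coNP-complete. Their result holds with three candidates for weak JR and weak PJR, and with two candidates for the other four axioms. We prove it in full by two short reductions that rely only on the NP-hardness of Clique. The proof also lowers the number of candidates for weak PJR to two, as they conjectured. A short extension gives hardness when all approval sets are non-empty, with three candidates for JR and weak JR and two for the other axioms.

## 1 Introduction

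Suppose that a town library funds one public program each month, after asking its members which proposals they approve. At the end of the year, some members complain that they were overlooked. An auditor must then decide whether some group was large enough, and in agreement often enough, to deserve more than it received.

The temporal versions of JR, PJR, and EJR make this question precise (Bulteau et al. 2021; Chandak, Goel, and Peters 2024). Each has a weak version, written w-JR, w-PJR, or w-EJR, that protects only groups agreeing in every round. The main result of Elkind et al. (2025, Theorems 3.1 and 3.2) is that the auditor's problem is coNP-complete for all six axioms, even with two or three candidates.

Their proof consists of three reductions from three different problems. The first, from Clique, handles the weak axioms with three candidates. The second, from Independent Set in graphs of maximum degree three, handles w-EJR with two candidates. The third handles JR, PJR, and EJR. It starts from Maximum Edge Biclique, whose hardness is a separate theorem of Peeters (2003).

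### 1.1 Our Contributions

We derive the whole result from one problem: deciding whether a graph on $2k$ vertices has a clique of size $k$. There are two simplifications.

For the weak axioms, we select a candidate that gives *all voters the same satisfaction*. With two candidates, the proof then amounts to comparing the demand of a clique with that one number. The degree bound, auxiliary voters, and case analysis of the earlier two-candidate proof are no longer needed. The same election, padded with voters who approve nothing, handles w-JR with three candidates (Theorem 3.1).

For JR, PJR, and EJR, we write the product of a group's size and its agreement as a *two-digit number in a large base*. The leading digit forces a violating group to contain exactly half of the vertices, and the last digit forces the other half to be a clique. This takes a few lines and replaces both the appeal to Peeters' theorem and the graph blow-up used to apply it (Theorem 3.2).

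These arguments also settle the conjectures in Section 4 of Elkind et al. (2025). Theorem 3.1 covers w-PJR with two candidates, and Proposition 4.1 covers non-empty approval sets with two or three candidates. That proposition is not needed for the main result.

### 1.2 Related Work

In multiwinner voting, JR can be verified in polynomial time, whereas verifying EJR or PJR is coNP-complete (Aziz et al. 2017, 2018). In temporal voting, Phillips et al. (2025) and Teh (2026) give strengthenings of EJR that can be verified efficiently. Hazon, Schmerler, and Teh (2026) prove hardness of verification with few candidates for axioms defined on ranked ballots.

Our constructions build on earlier ones. The encoding of cliques in Theorem 3.1 is that of Elkind et al. (2025), as is the device of appending rounds in which everyone approves only a losing candidate. Their two-candidate reduction selects the other candidate of the encoding, so that satisfaction depends on vertex degrees. What is new here is the choice of winner and the resulting count.

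The edge rounds in Theorem 3.2 use vertex–edge non-incidence, as in the biclique reductions of Johnson (1987) and Peeters (2003). Peeters also starts from half-size cliques, but pads with vertices adjacent to the entire opposite side, which leads to a cubic inequality. Our vertex rounds replace this padding and its analysis. Manurangsi (2026) gives another hardness proof for Maximum Edge Biclique, from 3-SAT. None of these results is used in our proofs.

## 2 Preliminaries

A *temporal election* has a set $P$ of candidates, a set $N$ of $n$ voters, and $\ell$ rounds. In round $t$, voter $i$ approves a set $s_{i,t}\subseteq P$, which may be empty. An *outcome* is a sequence $\mathbf o=(o_1,\dots,o_\ell)\in P^\ell$.

A *group* is a non-empty set $S\subseteq N$. It *agrees* in a round if some candidate is approved by all its members in that round. Its *agreement* $\beta(S)$ is the number of such rounds, and its *demand* is
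$$\alpha(S)=\left\lfloor \frac{|S|\,\beta(S)}{n}\right\rfloor .$$
Given $\mathbf o$, the *satisfaction* $\mathit{sat}_i$ of voter $i$ is the number of rounds $t$ with $o_t\in s_{i,t}$. The *coverage* $\mathit{cov}(S)$ is the number of rounds $t$ in which at least one member of $S$ approves $o_t$.

**Definition 2.1.** A group $S$ *violates*

- JR if $\alpha(S)\ge 1$ and $\mathit{sat}_i=0$ for all $i\in S$;
- PJR if $\mathit{cov}(S)<\alpha(S)$;
- EJR if $\mathit{sat}_i<\alpha(S)$ for all $i\in S$.

It violates the weak version of an axiom if it violates that axiom and $\beta(S)=\ell$. An outcome *provides* an axiom if no group violates it.

A violation of JR is a violation of PJR, which in turn is a violation of EJR, and likewise for the weak versions. A violating group can be checked in polynomial time, so all six verification problems are in coNP. Adding a candidate whom nobody approves changes nothing, so hardness for a given number of candidates extends to every larger number.

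An *abstainer* is a voter who never approves any candidate. A group containing an abstainer has agreement zero and violates no axiom. Thus, adding abstainers serves only to increase $n$. The following is immediate from Definition 2.1.

**Observation 2.2.** If all voters have satisfaction zero, then a group $S$ violates each of JR, PJR, and EJR exactly when $|S|\,\beta(S)\ge n$.

We reduce from **Half Clique**: does a given graph $G$ on $V=\{1,\dots,2k\}$ have a clique of size $k$? Its NP-hardness follows from that of Clique (Karp 1972) by a standard padding. Given a graph with $\nu$ vertices and a target $1\le\kappa\le\nu$, add $\nu-\kappa$ vertices adjacent to each other and to all original vertices, and then add $\kappa$ isolated vertices. The new graph has $2\nu$ vertices, and it has a clique of size $\nu$ if and only if the original graph has one of size $\kappa$.

## 3 Hardness Proofs

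In each reduction, the outcome fails the axiom if and only if $G$ has a clique of size $k$. All elections constructed have size polynomial in $k$ and can be written down in polynomial time. We begin with the weak axioms.

**Theorem 3.1.** *Verifying each of w-JR, w-PJR, and w-EJR is coNP-complete. Hardness holds with $|P|=3$ for w-JR, and with $|P|=2$ for w-PJR and w-EJR.*

*Proof.* Let $E_G$ be the election with voter set $V$, candidates $p$ and $q$, and $\ell=4k+2$ rounds, with the following approvals.

- In round $t\le 2k$, candidate $p$ is approved by $t$ and its neighbors, and candidate $q$ is approved by every voter except $t$.
- In the remaining rounds, every voter approves only $p$.

A group $S$ agrees in round $t\le 2k$ exactly when $t\notin S$ or $t$ is adjacent to all other members of $S$. Hence
$$\beta(S)=\ell\quad\Longleftrightarrow\quad S\text{ is a clique}. \tag{1}$$

For w-PJR and w-EJR, select $q$ in every round. Every voter has satisfaction $2k-1$, and every group has coverage at most $2k$. By (1), only cliques can violate a weak axiom, and a clique $S$ has demand
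$$\alpha(S)=\left\lfloor\frac{(4k+2)\,|S|}{2k}\right\rfloor=2|S|+\left\lfloor\frac{|S|}{k}\right\rfloor .$$
A clique of size $k$ demands $2k+1$, so it violates both axioms. A smaller clique demands at most $2k-2$, so it violates neither.

For w-JR, add a candidate $r$ whom nobody approves, and select $r$ in every round. Add abstainers until $n=k\ell$. By (1) and Observation 2.2, the violating groups are the cliques $S$ with $|S|\,\ell\ge k\ell$, that is, the cliques of size at least $k$. ∎

The other three axioms also protect groups that agree in only some rounds. Here we let the clique be the *complement* of the violating group.

**Theorem 3.2.** *Verifying each of JR, PJR, and EJR is coNP-complete, even with $|P|=2$.*

*Proof.* Let $d=(2k)^3$. The voters are the vertices of $G$, together with enough abstainers to make
$$n=d\,k^2+k\binom k2 .$$
The candidates are $p$ and $q$. Create $d$ rounds labeled $\{v\}$ for each vertex $v$, and one round labeled $\{u,v\}$ for each edge $uv$. In each round, the vertices in its label approve nothing, and all other vertices approve only $p$. Select $q$ in every round. By Observation 2.2, each of the three axioms fails exactly when some group $S\subseteq V$ has $|S|\,\beta(S)\ge n$.

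Fix a group $S\subseteq V$. Let $K=V\setminus S$, and let $e(K)$ be the number of edges with both ends in $K$. The group agrees exactly in the rounds whose labels are contained in $K$, so
$$|S|\,\beta(S)=d\cdot|S|\,|K|+|S|\,e(K),\qquad\text{where } 0\le |S|\,e(K)<d .$$
If $|S|\ne k$, then $|S|\,|K|\le k^2-1$ because $|S|+|K|=2k$, and so $|S|\,\beta(S)<dk^2\le n$. If $|S|=k$, then $|K|=k$ and $|S|\,\beta(S)=dk^2+k\,e(K)$. This is at least $n$ exactly when $e(K)=\binom k2$. Thus, the violating groups are precisely the complements in $V$ of the cliques of size $k$. ∎

This completes the proof of the main result of Elkind et al. (2025).

## 4 Non-Empty Approval Sets

The proof of Theorem 3.2 uses empty approval sets. With two candidates, they are unavoidable for JR unless P = NP (Elkind et al. 2025, Proposition 4.2). They can be avoided for PJR and EJR, and also for JR once there is a third candidate.

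To show this, we add to $E_G$ many voters who agree with every vertex voter, so that a single round of disagreement becomes too costly for a violating group. Voters with these ballots also appear in the w-EJR reduction of Elkind et al.

**Proposition 4.1.** *Suppose that all approval sets are required to be non-empty. Then verifying each of w-PJR, w-EJR, PJR, and EJR is coNP-complete with $|P|=2$, and verifying each of w-JR and JR is coNP-complete with $|P|=3$.*

*Proof.* Start with $E_G$, where $\ell=4k+2$ and no approval set is empty. Add a set $F$ of $k\ell$ voters who approve both $p$ and $q$ in the first $2k$ rounds, and only $p$ afterwards. Put $h=k+k\ell$, and choose the remaining parameters from one of the following rows.

| $P$ | winner $w$ | $n$ | $\sigma$ |
|---|---|---|---|
| $\{p,q\}$ | $q$ | $2h$ | $2k$ |
| $\{p,q,r\}$ | $r$ | $\ell h$ | $0$ |

Select $w$ in every round. Bring the number of voters to $n$ by adding voters who always approve only $w$. This is possible because $|V\cup F|=h+k\le n$. In both rows, $(\sigma+1)n=h\ell$, each voter in $F$ has satisfaction $\sigma$, and each group inside $V\cup F$ has coverage at most $\sigma$.

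Suppose that $K$ is a clique of size $k$. By (1), the group $K\cup F$ agrees in every round, so its demand is $h\ell/n=\sigma+1$. It therefore violates w-PJR, and hence also w-EJR, PJR, and EJR. When $\sigma=0$, it violates w-JR and JR as well.

Conversely, suppose that a group $S$ violates any of the six axioms, and hence EJR. Voters outside $V\cup F$ have satisfaction $\ell\ge\alpha(S)$, so $S\subseteq V\cup F$. Since $\alpha(S)\ge1$, we have $|S|\ge n/\ell\ge 2h/\ell>2k$, so $S$ contains a voter from $F$. It follows that $\alpha(S)\ge\sigma+1$, that is,
$$|S|\,\beta(S)\ge h\ell .$$
This gives $|S|\ge h$, and hence $|S\cap V|\ge h-|F|=k$. It also gives $\beta(S)=\ell$, since otherwise
$$|S|\,\beta(S)\le(h+k)(\ell-1)=h\ell-2k .$$
By (1), the set $S\cap V$ is a clique of size at least $k$. ∎

## 5 Conclusion

Two short reductions from Half Clique show that all six temporal axioms are coNP-complete to verify. Hardness needs three candidates for w-JR and two for the other axioms. If all approval sets must be non-empty, the only change is that JR needs three.

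These numbers are the smallest possible unless P = NP. With one candidate, all the axioms hold trivially. With two candidates, w-JR can be verified in polynomial time, and so can JR when all approval sets are non-empty (Elkind et al. 2025, Propositions 4.1 and 4.2).
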